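\documentclass[11pt]{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{array,booktabs}
\usepackage[margin=2.6cm]{geometry}
\usepackage{enumitem}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Dl}{\mathcal{D}_{\mathrm{lip}}}
\newcommand{\Ds}{\mathcal{D}_{\mathrm{sm}}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title[Envy-free allocation via continuous elicitation]{Envy-free allocation via continuous elicitation: an impossibility theorem and optimal rates for deterministic protocols}
\author{Claude}
\date{Autonomous unpublished manuscript}

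\begin{abstract}
When preferences are consistent reciprocal matrices, finitely many real-valued answers determine an exact envy-free allocation. We prove that this property is lost when the indifference boundaries may be arbitrary smooth curves, whatever continuous questions are asked. Consider deterministic adaptive protocols for $n\ge3$ agents that may ask any one agent for the exact value of any continuous real function of her preferences, and may also ask arbitrary integer-valued questions about the whole profile. No such protocol always stops with an envy-free division of a bonus, of a rent, or of a cake into connected pieces. This extends Stromquist's theorem from cut and evaluation queries to all continuous questions. For bonuses and rents, if the logarithms of the priorities range over a Fr\'echet space of analytic Lipschitz functions containing the constants, a finite protocol exists if and only if that space is finite-dimensional. For fixed $n$, bi-Lipschitz preferences and continuous questions only, the optimal number of questions needed to reach envy $\eps$ is $\Theta(\log(1/\eps))$ in all three problems. For bonuses and rents it falls to $\Theta(\log\log(1/\eps))$ under a bound on second derivatives. The lower bounds persist when the agents pool their information in fixed disjoint committees of at most $n-2$ members.
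\end{abstract}

\maketitle

\section{Introduction}

A fair-allocation procedure must question the agents before it can propose anything, and the length of the questioning depends on what is assumed about their preferences. We consider $n\ge3$ agents, $n$ alternatives and the simplex
\[
T=\{x\in\R^n_{\ge0}:x_1+\dots+x_n=1\}.
\]
The coordinate $x_j$ is a bonus attached to position $j$ in the \emph{incentive model}, the rent of room $j$ in the \emph{disincentive model}, and the length of the $j$th piece of an interval in the \emph{cake model}. A point of $T$ is envy-free if the alternatives can be distributed so that everybody receives a favourite one.

Sperner's lemma shows that such a point exists~\cite{Su}, but the associated procedures locate it only up to the resolution of a mesh. Calvo, Merch\'an, de Pereda and Rodrigo~\cite{CMPR} proposed to ask for real numbers instead. They describe each of three agents by a consistent reciprocal matrix, so that six indifference thresholds determine the envy-free set exactly. Their elicitation stage does not depend on any resolution, but it rests on a parametric model with straight indifference boundaries. They leave curved boundaries and larger $n$ for future work.

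We ask whether the parametric model is necessary, or whether better questions could do the same for curved boundaries. The classical impossibility theorem of Stromquist~\cite{Stromquist} does not decide this, because it fixes the admissible questions in advance. A mediator might instead ask for an indifference centre, a slope, a moment, or the distance from an agent's preferences to a set designed in the light of earlier answers. Such questions can be unexpectedly powerful: about $\log_2m$ adaptive continuous measurements recover any vector of $\R^m$ to any prescribed accuracy~\cite{KNU}.

We therefore allow a deterministic protocol to ask any agent for the exact value of \emph{any} continuous real function of her preferences. Each question may depend arbitrarily on the previous answers. With the preference domains of Definition~\ref{def:domains}, the results are the following.

\begin{enumerate}[label=(\roman*),leftmargin=2.2em]
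\item In each of the three models, no protocol always stops with an envy-free point, even for smooth preferences. This remains true if piecewise continuous questions, and arbitrary integer-valued questions about the whole profile, are added (Theorem~\ref{thm:main}).
\item In the incentive and disincentive models, let the logarithms of the priorities range over a Fr\'echet space $V$ of analytic Lipschitz functions containing the constants. A finite exact protocol exists if and only if $\dim V<\infty$ (Theorem~\ref{thm:main}).
\item For fixed $n$ and bi-Lipschitz preferences, reaching envy $\eps$ takes $\Theta(\log(1/\eps))$ continuous questions in each model. With bounded second derivatives it takes $\Theta(\log\log(1/\eps))$ in the incentive and disincentive models (Theorem~\ref{thm:rates}).
\item Partition the agents in advance into committees that answer continuous questions jointly. For bi-Lipschitz preferences in the incentive and disincentive models, a finite exact protocol exists if and only if some committee has at least $n-1$ members (Theorem~\ref{thm:committee}).
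\end{enumerate}

An adversary for cut queries can always modify a valuation between the points already marked. No such room is visible after a general continuous question, whose level sets may be very irregular. We replace it by a notion of freedom from dimension theory, and show that it survives every answer. Determinism and some regularity of the questions are both needed (Remark~\ref{rem:sharp}). The constants in (iii) depend on $n$, and we do not optimize them.

Section~\ref{sec:lit} discusses earlier work and Section~\ref{sec:model} defines preferences and protocols. Section~\ref{sec:exact} treats exact solutions, and Section~\ref{sec:finite} treats approximate solutions and committees. Section~\ref{sec:comp} compares the elicitation methods and Section~\ref{sec:concl} concludes.

\section{Related literature}\label{sec:lit}

\subsection{Finite protocols in fair division}
Stromquist~\cite{Stromquist} proved that finitely many cut and evaluation queries cannot produce a connected envy-free division for three or more agents. Br\^anzei and Nisan~\cite{BNquery} showed that three agents need $\Theta(\log(1/\eps))$ such queries to reach envy $\eps$. These are the closest results to ours. We borrow from them the use of profiles with a cycle of ties, and of an adversary who confines the solution to nested regions. Related impossibility theorems concern other fixed lists of queries~\cite{SHS} or restrict the arithmetic of the mediator~\cite{Cheze}. Protocols that exchange arbitrary bits are studied in~\cite{BNcomm}.

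Connectedness matters in the cake model, since disconnected envy-free divisions admit bounded protocols~\cite{AM} and even polynomial ones~\cite{Aziz}. For general ordinal preferences, the number of mesh vertices that must be queried is a power of the resolution~\cite{DQS}.

\subsection{Real-valued messages and dimension theory}
The theory of message spaces~\cite{MR,NS} bounds the number of real messages needed to \emph{verify} an outcome. That number is finite here, because $n^2$ values certify an envy-free point. Abelson~\cite{Abelson} obtained lower bounds for the \emph{computation} of a function, under differentiability assumptions that we do not make. The recovery theorem of Krieg, Novak and Ullrich~\cite{KNU} shows that a continuous answer cannot be counted as a single degree of freedom. We use it for one of our upper bounds.

Our topological tools are standard in spirit. Essential families and Sklyarenko's theorem on infinite-dimensional Cantor manifolds belong to classical dimension theory~\cite{Engelking}, and Lemma~\ref{lem:solid}(a) adapts that theorem. Lemma~\ref{lem:fibre} is a Lusternik--Schnirelmann argument of the kind used for large fibres in~\cite{Gromov}. We prove the forms that we need.

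\section{Model formulation}\label{sec:model}

\subsection{Allocation simplex and curved preferences}
Fix $n\ge3$. We write $o=(1/n,\dots,1/n)$ and use the maximum norm on $\R^n$. Agent $i$ gives alternative $j$ a value $v_{ij}(x)$, and her \emph{favourites} at $x$ are the alternatives of largest value. A point $x\in T$ is \emph{$\eps$-envy-free} if some permutation $\pi$ satisfies $v_{i\pi(i)}(x)\ge v_{ij}(x)-\eps$ for all $i,j$. It is \emph{envy-free} if this holds with $\eps=0$.

\emph{Incentive and disincentive models.} Agent $i$ has continuous \emph{scores} $s_{ij}:[0,1]\to[0,\infty)$ that vanish exactly at $0$, and
\[
v_{ij}(x)=\sigma\,s_{ij}(x_j),
\]
with $\sigma=1$ for incentives and $\sigma=-1$ for disincentives. Her \emph{priorities} are $w_{ij}(t)=t/s_{ij}(t)$. Constant priorities give the reciprocal matrices $(w_{ij}/w_{ik})_{j,k}$ of~\cite{CMPR}. Variable priorities bend the indifference boundaries.

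\emph{Cake model.} Put $t_j(x)=x_1+\dots+x_j$ and $t_0=0$. Agent $i$ has a continuous distribution function $G_i$ on $[0,1]$, and $v_{ij}(x)=G_i(t_j(x))-G_i(t_{j-1}(x))$. Here we set $\sigma=1$.

In all three models an envy-free point exists~\cite{Su}.

\begin{definition}\label{def:domains}
We use the following domains of individual preferences.
\begin{enumerate}[label=(\alph*),leftmargin=2em]
\item In $\Dl$, the functions $s_{ij}$, or $G_i$, have all their difference quotients in $[1/2,2]$. The topology is given by the Lipschitz norm.
\item In $\Ds\subset\Dl$, these functions are also $C^\infty$, with second derivatives bounded by $1$ in absolute value. The topology is that of $C^\infty[0,1]$.
\item A \emph{priority space} is a Fr\'echet space $V$, continuously embedded in the Lipschitz functions on $[0,1]$, that contains the constants. In $\D(V)$ every score has the form $te^{g(t)}$ with $g\in V$. The topology is that of $V^n$.
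\end{enumerate}
\end{definition}

\subsection{Questions and protocols}
\begin{definition}\label{def:protocol}
Let $\D$ be a domain. A \emph{real question} consists of an agent and a function $q:\D\to\R$, and its answer is the value of $q$ at her preferences. It is \emph{piecewise continuous} if $\D$ is a countable union of arbitrary sets to each of which $q$ restricts continuously. A \emph{discrete question} is an arbitrary map from the set $\D^n$ of profiles to the positive integers.

A \emph{protocol} is a rule that assigns to every finite sequence of answers either a new question or an output in $T$. It is \emph{continuous} if it asks only continuous real questions. It is \emph{generalized} if it asks only piecewise continuous real questions and discrete questions. It is \emph{exact} if, on every profile, it stops after finitely many questions and outputs an envy-free point.
\end{definition}

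The rule need not be continuous, measurable or computable. The length of an exact protocol need not be bounded, and it need not name the assignment. On $\Dl$ and $\Ds$, cut and evaluation queries are continuous. So is $\max_kv_{ik}(x)-v_{ij}(x)$, which tells whether $j$ is an admissible Sperner label at $x$.

\subsection{Cyclic profiles}\label{subsec:cyclic}
All our hard instances have one form. Read the indices of alternatives modulo $n$, and put $\beta=1/(16n^2)$. Each agent $i$ is given a linear form $p_i$. In the first two models, $p_i(x)=x_i$. In the cake model, $p_i$ is one of $t_{i-1},t_i$, different from $t_0$ and $t_n$. Let $J_i$ be the open interval with centre $p_i(o)$ and radius $1/(4n)$.

Call $f_i:[0,1]\to\R$ \emph{small} if $f_i(0)=0$ and both its supremum norm and its Lipschitz constant are at most $\eta$, a constant fixed below. In the cake model we also require $f_i$ to vanish outside $J_i$. Small functions $f_1,\dots,f_n$ define a \emph{cyclic profile}. In the first two models it is
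\[
s_{ii}(t)=t+f_i(t),\qquad s_{i,i+1}(t)=t,\qquad s_{ik}(t)=(1-\sigma\beta)t\quad(k\ne i,i+1).
\]

In the cake model, fix a smooth distribution function $G_i^0$ with the following properties. Its density is within $\beta$ of $1$, and equals $1$ within distance $1/(4n)$ of every multiple of $1/n$. Its second derivative is at most $1/2$ in absolute value. At $o$, pieces $i$ and $i+1$ have equal value and the other pieces have smaller value. Adding small bumps to the uniform density in the middle of the pieces gives such a function. Set
\[
G_i=G_i^0+\tfrac12f_i\ \text{ if }p_i=t_i,\qquad G_i=G_i^0-f_i\ \text{ if }p_i=t_{i-1}.
\]

In all three models, for $x$ in a fixed neighbourhood of $o$,
\begin{equation}\label{eq:tie}
v_{ii}(x)-v_{i,i+1}(x)=\sigma\big(f_i(p_i(x))-(x_{i+1}-x_i)\big).
\end{equation}

\begin{definition}
A \emph{root} of a cyclic profile is a point $x\in T$ such that $f_i(p_i(x))=x_{i+1}-x_i$ for every $i$.
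\end{definition}

A root lies within $n\eta$ of $o$. When $f_i=0$, agent $i$ strictly prefers $i$ and $i+1$ to the other alternatives at $o$. By \eqref{eq:tie} we can therefore fix $\eta=\eta(n)\in(0,\beta]$ so that, at every root, both $i$ and $i+1$ are favourites of agent $i$. Every cyclic profile belongs to $\Dl^n$.

\begin{example}
Take $n=3$, the incentive model and $f_1=f_2=f_3=0$. With $\kappa=1/(1-\beta)$, the priority vectors are $(1,1,\kappa)$, $(\kappa,1,1)$ and $(1,\kappa,1)$. The assignment score $\prod_iw_{i\pi(i)}$ of~\cite{CMPR} is minimized by two assignments that differ by a $3$-cycle, and the envy-free set is the single point $o$. Cyclic profiles with a root are thus curved versions of the cycle-equality degeneracy described there.
\end{example}

\section{Exact solutions and finite elicitation}\label{sec:exact}

\subsection{Rigidity of cyclic profiles}
The first step reduces envy-free allocation to the search for a root.

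\begin{proposition}\label{prop:rigid}
If a cyclic profile has a root $x^*$, then every $\eps$-envy-free point $x$ satisfies $\|x-x^*\|\le2n\eps$. In particular, $x^*$ is the only envy-free point.
\end{proposition}

\begin{proof}
Each function $v_{ij}(x)-\sigma x_j$ is Lipschitz on $T$ with constant at most $2n(\beta+\eta)\le1/(4n)$. Let $d=\sigma(x-x^*)$ and suppose $d\ne0$. Its coordinates sum to zero, so in increasing order two consecutive ones differ by at least $\|d\|/n$. Let $R$ be the set of alternatives above this gap. It is nonempty and proper, so at least $|R|+1$ agents $i$ have $\{i,i+1\}\cap R\ne\emptyset$.

One of these agents receives an alternative $k\notin R$ at $x$. Take $j\in\{i,i+1\}\cap R$. Since $j$ is one of her favourites at $x^*$,
\[
\eps\ \ge\ v_{ij}(x)-v_{ik}(x)\ \ge\ d_j-d_k-\frac{2\|d\|}{4n}\ \ge\ \frac{\|d\|}{2n}.\qedhere
\]
\end{proof}

\subsection{Essential sets}
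Let $\Lambda$ be a countable set, and let $Q=[-1,1]^\Lambda$ carry the product topology, which is compact and metrizable.

\begin{definition}
For $S\subseteq\Lambda$, an \emph{$S$-system} is a family of continuous functions $\varphi_s:Q\to\R$, $s\in S$, such that $\varphi_s(c)>0$ when $c_s=1$ and $\varphi_s(c)<0$ when $c_s=-1$. A set $F\subseteq Q$ is \emph{$S$-essential} if every $S$-system has a common zero in $F$.
\end{definition}

An essential set is nonempty. It stays essential when $F$ is enlarged or $S$ is reduced.

\begin{lemma}\label{lem:ess}
The following statements hold.
\begin{enumerate}[label=(\alph*),leftmargin=2em]
\item $Q$ is $\Lambda$-essential.
\item Let $F$ be $S$-essential and $S'\subseteq S$. The common zeros in $F$ of any $S'$-system form an $(S\setminus S')$-essential set. In particular, this holds for the subset obtained by fixing the coordinates in $S'$ at any values in $(-1,1)$.
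\item If $S_1\cap S_2=\emptyset$ and $F_1\cup F_2$ is $(S_1\cup S_2)$-essential, then $F_1$ is $S_1$-essential or $F_2$ is $S_2$-essential.
\item A set that is not $S$-essential has an open neighbourhood that is not $S$-essential. If the set is compact, then it is not $S_0$-essential for some finite $S_0\subseteq S$.
\item If finitely many pairwise disjoint compact sets are not $S$-essential, then neither is their union.
\end{enumerate}
\end{lemma}

\begin{proof}
By the Poincar\'e--Miranda theorem, any finitely many functions of a system have a common zero in $Q$. Compactness then gives (a). Statements (b) and (c) follow by joining two systems with disjoint index sets. For (d), take a system with no common zero in the set. The open sets $\{\varphi_s\ne0\}$ cover it, and their union is the required neighbourhood. Finitely many of them suffice in the compact case. For (e), let the system $(\varphi^k_s)$ have no common zero in the $k$th set. Choose a partition of unity $(\chi_k)$ on $Q$ with $\chi_k=1$ on that set, and use the system $\sum_k\chi_k\varphi^k_s$.
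\end{proof}

\subsection{A cube of preferences}
For the rest of this section, $\Lambda=\{0,1,2,\dots\}$, and we are in one of two cases.
\begin{enumerate}[label=(H\arabic*),leftmargin=3em]
\item $\D=\Ds$, in any of the three models.
\item $\D=\D(V)$, in the incentive or disincentive model, and there is an open interval $J\ni1/n$ such that the restriction of $V$ to every open subinterval of $J$ is infinite-dimensional.
\end{enumerate}
Fix an agent $i$, and in case (H1) put $J=J_i$. Let $I_1,I_2,\dots$ enumerate the open subintervals of $J$ with rational endpoints.

\begin{lemma}\label{lem:cube}
There are small functions $f_i^c$, $c\in Q$, with the following properties.
\begin{enumerate}[label=(\alph*),leftmargin=2em]
\item The preferences of agent $i$ defined by $f_i^c$ belong to $\D$ and depend continuously on $c$. The map $(c,t)\mapsto f_i^c(t)$ is continuous.
\item For $m\ge1$, the restriction of $f_i^c$ to $I_m$ determines $c_m$.
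\item If $c_0=\pm1$, then $f_i^c(p_i(o))$ has the sign of $c_0$.
\end{enumerate}
\end{lemma}

\begin{proof}
In case (H2) let $W=V$. In case (H1) let $W$ be the Fr\'echet space of smooth functions vanishing outside $J$. Choose $e_0\in W$ with $e_0(p_i(o))=1$.

For $m\ge1$ we construct $e_m\in W$ and a linear combination $\ell_m$ of evaluations at points of $I_m$, such that $\ell_m(e_m)=1$ and $\ell_m(e_k)=0$ for all $k\ne m$. The common kernel of $\ell_1,\dots,\ell_{m-1}$ has finite codimension in $W$, so its restriction to $I_m$ is infinite-dimensional. Choose $e_m$ in this kernel so that, on $I_m$, it is not a combination of $e_0,\dots,e_{m-1}$. Evaluations span the dual of any finite-dimensional space of functions, so a suitable $\ell_m$ exists.

Put $g^c=\sum_{m\ge0}\delta_mc_me_m$, with $\delta_m>0$ decreasing so fast that the series converges in $W$ uniformly in $c$ and $\sum_{m\ge1}\delta_m\|e_m\|_\infty<\delta_0$. Set $f_i^c=g^c$ in case (H1), and $f_i^c(t)=t(e^{g^c(t)}-1)$ in case (H2). After multiplying all the $\delta_m$ by a sufficiently small constant, these functions are small and (a) holds. Property (b) follows from $\ell_m(g^c)=\delta_mc_m$, and (c) holds because the term $m=0$ dominates the others.
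\end{proof}

\begin{definition}
A set $S\subseteq\{1,2,\dots\}$ is \emph{dense} if every open subinterval of $J$ contains $I_m$ for infinitely many $m\in S$. A compact set $F\subseteq Q$ is \emph{rich} if it is $S$-essential for some dense $S$. A rich set $F$ is \emph{solid} if $F\setminus(O_1\cup O_2)$ is rich whenever $O_1,O_2$ are disjoint, nonempty and relatively open in $F$.
\end{definition}

\begin{lemma}\label{lem:solid}
Let $F$ be rich.
\begin{enumerate}[label=(\alph*),leftmargin=2em]
\item $F$ contains a solid set.
\item If $Y\subseteq Q$ is arbitrary and $q:Y\to\R$ is continuous, then $F$ contains a solid set $F'$ such that $q$ takes at most one value on $F'\cap Y$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $F$ be $S$-essential with $S$ dense. The zero set of a system is compact, so the intersection of a chain of compact $S$-essential sets is $S$-essential. By Zorn's lemma, $F$ contains a minimal compact $S$-essential set $M$.

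Let $O_1,O_2$ be disjoint nonempty open subsets of $M$, and put $L=M\setminus(O_1\cup O_2)$. By minimality and Lemma~\ref{lem:ess}(d), there is a finite $S_0\subset S$ for which neither $M\setminus O_1$ nor $M\setminus O_2$ is essential. Suppose that $L$ is not $(S\setminus S_0)$-essential. Then neither is some open neighbourhood $N$ of $L$. The set $M\setminus N$ is the disjoint union of the compact sets $M\setminus(O_1\cup N)$ and $M\setminus(O_2\cup N)$, so it is not $S_0$-essential, by Lemma~\ref{lem:ess}(e). This contradicts Lemma~\ref{lem:ess}(c). Since $S\setminus S_0$ is dense, $L$ is rich. Hence $M$ is solid.

(b) By (a) we may assume that $F$ is solid. If $q$ takes at most one value on $F\cap Y$, take $F'=F$. Otherwise choose $y$ strictly between two of its values. Let $A_1$ and $A_2$ be the subsets of $F\cap Y$ on which $q<y$ and $q>y$. Neither meets the closure of the other. They are therefore contained, respectively, in the disjoint open sets
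\[
O_1=\{c\in F:\operatorname{dist}(c,A_1)<\operatorname{dist}(c,A_2)\},\qquad
O_2=\{c\in F:\operatorname{dist}(c,A_2)<\operatorname{dist}(c,A_1)\}.
\]
The set $F\setminus(O_1\cup O_2)$ is rich and meets $Y$ only where $q=y$. Apply (a) to it.
\end{proof}

\subsection{The adversary}
Each agent has her own copy of $Q$, with her own intervals $I_m$. For a subset $F$ of the cube of agent $i$ and $x\in T$, write
\[
F[x]=\{c\in F:f_i^c(p_i(x))=x_{i+1}-x_i\}.
\]
A \emph{position} consists of compact sets $F_1,\dots,F_n\subseteq Q$ and a nonempty open subset $U$ of the interior of $T$. We require, for every agent $i$, that $p_i(U)$ lie in her interval $J$ and that $F_i[x]$ be rich for all $x\in U$. Thus every point of $U$ can still be the root.

\begin{proposition}\label{prop:step}
Let $(F_1,\dots,F_n,U)$ be a position, let $i$ be an agent, and let $q$ be a continuous real function on a subset $Y$ of her cube. One can shrink $F_i$ and $U$ to obtain a position in which $q$ takes at most one value on $F_i\cap Y$.
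\end{proposition}

\begin{proof}
Choose $z\in U$. By Lemma~\ref{lem:solid}(b), there is a solid set $F'\subseteq F_i[z]$ such that $q$ takes at most one value on $F'\cap Y$.

Consider the linear map $\Pi(x)=(p_i(x),\,x_{i+1}-x_i)$. The coefficients of its first component take exactly two values. Those of the second take three values, because $n\ge3$. The two components and the form $\sum_jx_j$ are therefore linearly independent, and $\Pi(U)$ contains an open rectangle $I\times I'$ around $\Pi(z)$. The graph of every $f_i^c$ with $c\in F'$ passes through $\Pi(z)$. By compactness of $F'$, we may shrink $I$ so that $f_i^c(I)\subseteq I'$ for all $c\in F'$.

The set $F'$ is $S$-essential for a dense $S$. Take $m\in S$ with $I_m\subseteq I$. By Lemma~\ref{lem:ess}(b), $c_m$ is not constant on $F'$. By Lemma~\ref{lem:cube}(b), there are $c,c'\in F'$ and $t\in I$ with $f_i^c(t)<f_i^{c'}(t)$. Consequently the open set
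\[
U'=\{x\in U:\ f_i^c(p_i(x))<x_{i+1}-x_i<f_i^{c'}(p_i(x))\}
\]
is nonempty. For $x\in U'$, the complement of $F'[x]$ in $F'$ splits into two disjoint open sets, one containing $c$ and the other $c'$. Since $F'$ is solid, $F'[x]$ is rich. Replace $F_i$ by $F'$ and $U$ by $U'$.
\end{proof}

\begin{proposition}\label{prop:diag}
Assume \textup{(H1)} or \textup{(H2)}. For every generalized protocol on $\D$ there is a cyclic profile in $\D^n$ that has a root, and on which the protocol either never stops or outputs a different point.
\end{proposition}

\begin{proof}
We start with $F_i=Q$. If $x$ is close to $o$, Lemma~\ref{lem:cube}(c) and compactness show that $c\mapsto f_i^c(p_i(x))-(x_{i+1}-x_i)$ is a $\{0\}$-system. Hence $Q[x]$ is rich, by Lemma~\ref{lem:ess}(a),(b), and a small neighbourhood $U$ of $o$ completes a position.

We cannot control the answers to discrete questions, so we play against all of them. Enumerate the finite sequences $\alpha$ of positive integers so that each comes after its proper prefixes. To some of them we attach a sequence of answers $h(\alpha)$, starting with $h(\emptyset)=\emptyset$. When $\alpha=(\alpha',m)$ is reached, we leave $h(\alpha)$ undefined unless $h(\alpha')$ is defined and leads to a question. In that case we proceed as follows.
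\begin{itemize}[leftmargin=1.6em]
\item If the question is discrete, we obtain $h(\alpha)$ by appending $m$ to $h(\alpha')$.
\item If it is a real question to agent $i$, let $Y$ be the set of $c$ whose preferences lie in its $m$th piece of continuity. We apply Proposition~\ref{prop:step}. If the new $F_i$ meets $Y$, we append the value of the question on $F_i\cap Y$. Otherwise $h(\alpha)$ stays undefined.
\end{itemize}
Whenever the protocol stops at $h(\alpha)$, we delete its output from $U$. At the end of every stage we replace $U$ by a nonempty open set whose closure it contains. Both operations preserve positions.

Some point $x^*$ belongs to all the sets $U$. For each $i$, the successive sets $F_i[x^*]$ are nested, compact and nonempty, so they have a common point $c^i$. The cyclic profile defined by $f_1^{c^1},\dots,f_n^{c^n}$ has the root $x^*$.

Run the protocol on this profile. By induction, every sequence of answers that occurs has the form $h(\alpha)$. Indeed, we extend $\alpha$ by the true answer to a discrete question, and by the index of a piece containing the true preferences for a real question. If the protocol stops, its output was deleted from $U$, and so differs from $x^*$.
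\end{proof}

\begin{theorem}\label{thm:main}
Let $n\ge3$.
\begin{enumerate}[label=(\roman*),leftmargin=2.2em]
\item In the incentive, disincentive and cake models, no generalized protocol is exact on $\Ds$.
\item In the incentive and disincentive models, no generalized protocol is exact on $\D(V)$ if the priority space $V$ satisfies \textup{(H2)}.
\item In these two models, let $V$ be a priority space of functions that are real-analytic on $(0,1)$. The following are equivalent: some generalized protocol is exact on $\D(V)$; some continuous protocol of bounded length is exact on $\D(V)$; and $\dim V<\infty$.
\end{enumerate}
\end{theorem}

\begin{proof}
Statements (i) and (ii) follow from Propositions~\ref{prop:diag} and~\ref{prop:rigid}. For (iii), suppose that $\dim V=d<\infty$. An element of $V$ is then determined by its values at $d$ suitable points. Hence $n^2d$ continuous questions reveal the profile, and the protocol can output one of its envy-free points. If $\dim V=\infty$, restriction to any interval is injective by analyticity, so (ii) applies.
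\end{proof}

In the cake model, statement (i) contains Stromquist's theorem, because cut and evaluation queries are continuous on $\Ds$.

\section{Finite resolution and committees}\label{sec:finite}

We now count questions. Only continuous questions are allowed in this section, since one discrete question could name an approximate solution. We also let the agents be partitioned, before the protocol starts, into \emph{committees}. A question is then a continuous real function of the preferences of all members of one committee. Definition~\ref{def:protocol} corresponds to committees of size one.

\subsection{Lower bounds}
The next lemma says that one answer cannot destroy the freedom in two disjoint sets of coordinates.

\begin{lemma}\label{lem:fibre}
Let $S^+\cap S^-=\emptyset$, let $F$ be compact and $(S^+\cup S^-)$-essential, and let $q:F\to\R$ be continuous. Then some level set of $q$ is $S^+$-essential or $S^-$-essential.
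\end{lemma}

\begin{proof}
Suppose not. By Lemma~\ref{lem:ess}(d) and compactness, every real number has a neighbourhood whose preimage is essential for neither set. By the Lebesgue number lemma, for small $h>0$ the same is true of every slab $q^{-1}([kh,(k+1)h])$, $k\in\mathbb Z$. Only finitely many slabs are nonempty, and those of the same parity are disjoint. By Lemma~\ref{lem:ess}(e), the union of the even slabs is not $S^+$-essential and the union of the odd slabs is not $S^-$-essential. This contradicts Lemma~\ref{lem:ess}(c).
\end{proof}

\begin{proposition}\label{prop:lower}
Fix $n\ge3$ and suppose that every committee has at most $n-2$ members. In each of the three models, a continuous protocol that always outputs an $\eps$-envy-free point needs, in the worst case, $\Omega(\log(1/\eps))$ questions on $\Dl$ and $\Omega(\log\log(1/\eps))$ questions on $\Ds$. No continuous protocol is exact on $\Ds$.
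\end{proposition}

\begin{proof}
\emph{Directions.} For each committee $C$ choose two agents $a<b$ outside it. Define $\Delta=\Delta^C\in\mathbb Z^n$ by $\Delta_j=n-(b-a)$ for $a<j\le b$, and $\Delta_j=-(b-a)$ otherwise. Its coordinates are nonzero and sum to zero. Moreover,
\[
|\Delta_{i+1}-\Delta_i|\le n\ \text{ for all }i,\qquad \Delta_{i+1}=\Delta_i\ \text{ for }i\in C.
\]
We need $p_i(\Delta^C)\ne0$ for $i\in C$. This is automatic in the first two models. In the cake model we choose $p_i$ accordingly, which is possible because $t_i(\Delta)-t_{i-1}(\Delta)\ne0$ and $t_0(\Delta)=t_n(\Delta)=0$. All the integers $p_i(\Delta^C)$ lie in $A=\{-n^2,\dots,n^2\}$.

\emph{Preferences.} Fix a smooth $\psi:\R\to[0,1]$ that equals $1$ on $[-1/2,1/2]$ and vanishes outside $[-1,1]$. Let
\[
\rho_0=\frac1{8n},\qquad\rho_{l+1}=\theta\rho_l^{\,r_l},
\]
where $0<\theta\le1/(10n^2)$ and the exponents $r_l\ge1$ are chosen below. For a word $u=a_1\cdots a_l$ over $A$, put $z_i(u)=p_i(o)+4\sum_{k=1}^la_k\rho_k$. Define
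\[
f_i^c(t)=\sum_u8n\rho_{|u|+1}\,c_{i,u}\,\psi\Big(\frac{t-z_i(u)}{\rho_{|u|}}\Big),\qquad c_{i,u}\in[-1,1].
\]
We call $8n\rho_{|u|+1}c_{i,u}$ the \emph{height} of $u$, and $\{|t-z_i(u)|<\rho_{|u|}/2\}$ its \emph{plateau}. Since $(4n^2+1)\theta<1/2$, the bumps of the one-letter extensions of $u$ have disjoint supports inside the plateau of $u$. Derivatives of different bumps therefore have disjoint supports, and every finite partial sum $f$ satisfies
\[
\|f\|_\infty\le16n\rho_1,\qquad\|f^{(r)}\|_\infty\le8n\|\psi^{(r)}\|_\infty\sup_l\frac{\rho_{l+1}}{\rho_l^{\,r}}\quad(r\ge1).
\]

To treat protocols with at most $K$ questions, we sum over the words of length at most $K$, with $r_l=1$ for $\Dl$ and $r_l=2$ for $\Ds$. To treat exact protocols, we sum over all words, with $r_l=l+2$. The series then converges in $C^\infty$, level by level and uniformly in $c$. For a small enough $\theta=\theta(n)$, the functions $f_i^c$ are small in all three cases. They define preferences in the required domain that depend continuously on $c$. Let $Q_C$ be the cube of the coefficients $c_{i,u}$ with $i\in C$.

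\emph{Invariant.} After $l$ questions the adversary holds a point $x\in T$, words $u_1,\dots,u_n$ of length $l$, and compact sets $F_C\subseteq Q_C$. Every profile in $\prod_CF_C$ agrees with the answers given, and:
\begin{enumerate}[label=(\arabic*),leftmargin=2.2em]
\item $p_i(x)=z_i(u_i)$ for every $i$;
\item on $F_C$, the heights of the proper prefixes of $u_i$ sum to $x_{i+1}-x_i$, for every $i\in C$;
\item $F_C$ is essential for the set of coordinates $(i,u)$ such that $i\in C$ and $u$ begins with $u_i$.
\end{enumerate}
Initially $x=o$, the words are empty and $F_C=Q_C$.

\emph{Answering a question.} Suppose that committee $C$ is questioned, and let $\Delta=\Delta^C$. Put
\[
x^\pm=x\pm4\rho_{l+1}\Delta,\qquad\gamma_i^\pm=\pm\frac{\Delta_{i+1}-\Delta_i}{2n}\in\Big[-\frac12,\frac12\Big],
\]
and let $u_i^\pm$ be $u_i$ followed by the letter $\pm p_i(\Delta)$. The total displacement from $o$ never exceeds $8n\rho_1<1/n$, so $x^\pm\in T$. For $i\in C$ we have $\gamma_i^+=\gamma_i^-=0$ and $u_i^+\ne u_i^-$.

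First restrict $F_C$ by fixing $c_{i,u_i}=0$ for $i\in C$. By Lemma~\ref{lem:ess}(b), the result is $(S^+\cup S^-)$-essential, where $S^\pm$ consists of the pairs $(i,u)$ such that $i\in C$ and $u$ begins with $u_i^\pm$. These two sets are disjoint. Lemma~\ref{lem:fibre} gives an answer and a sign such that the corresponding level set is $S^\pm$-essential. This level set is the new $F_C$. Now that the sign is known, restrict the sets of the other committees by fixing $c_{i,u_i}=\gamma_i^\pm$. The height of $u_i$ becomes $\pm4\rho_{l+1}(\Delta_{i+1}-\Delta_i)$ for every agent. Hence the invariant holds with $x^\pm$ and the words $u_i^\pm$.

\emph{Conclusion.} Suppose that the protocol stops after $l$ questions. Define $x^\pm$ and $\gamma_i^\pm$ as above, using any committee. For each sign, (3) and Lemma~\ref{lem:ess}(b) give a profile in $\prod_CF_C$ in which $c_{i,u_i}=\gamma_i^\pm$ and all proper extensions of $u_i$ have coefficient zero. By (2), $f_i^c$ then equals $x^\pm_{i+1}-x^\pm_i$ on the plateau of $u_i$, which contains $p_i(x^\pm)$. So $x^+$ and $x^-$ are roots of two profiles that agree with all the answers. The output is $\eps$-envy-free for both, and Proposition~\ref{prop:rigid} yields
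\[
8\rho_{l+1}\le\|x^+-x^-\|\le4n\eps.
\]

A protocol with at most $K$ questions thus satisfies $\rho_{K+1}\le n\eps/2$. We have $\rho_l=\theta^l\rho_0$ when $r_l=1$, and $\rho_l=\theta^{-1}(\theta\rho_0)^{2^l}$ when $r_l=2$. This gives the two lower bounds. For $\eps=0$ the inequality is impossible, so an exact protocol never stops against this adversary. It then runs forever on a profile in the intersection of the nested compact sets, a contradiction.
\end{proof}

\subsection{Upper bounds}
Call $x\in T$ \emph{balanced} if, for every nonempty proper set $R$ of alternatives, at least $|R|$ of the agents $1,\dots,n-1$ have a favourite in $R$. By Hall's theorem, this means that they can all be given distinct favourites after agent $n$ has taken any one alternative. A balanced point is therefore envy-free. Its existence for continuous scores vanishing exactly at $0$ is the theorem on fair division with a secretive agent; see~\cite{Woodall,Asada} for the incentive model and~\cite{Asada,FHM} for the disincentive model. The next lemma is a quantitative form of the decomposition argument of~\cite{ADG}.

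\begin{lemma}\label{lem:stable}
In the incentive or disincentive model, let $x$ and $\tilde x$ be balanced for scores $s$ and $\tilde s$ in $\Dl$. If $|s_{ij}(x_j)-\tilde s_{ij}(x_j)|\le\gamma$ for all $i<n$ and all $j$, then $\|x-\tilde x\|\le B\gamma$, where $B=n4^{n+1}$.
\end{lemma}

\begin{proof}
Let $d=\sigma(\tilde x-x)$, $\alpha_0=0$ and $\alpha_{m+1}=4\alpha_m+4\gamma$. Since $\sum_jd_j=0$ and $\alpha_n\le4^{n+1}\gamma$, it is enough to prove $\max_jd_j\le\alpha_n$. Otherwise, one of the intervals $(\alpha_m,\alpha_{m+1}]$, $0\le m<n$, contains no coordinate of $d$, and $R=\{j:d_j>\alpha_{m+1}\}$ is nonempty and proper. If agent $i<n$ has a favourite $j\in R$ at $x$, then for $k\notin R$
\[
\tilde v_{ij}(\tilde x)>v_{ij}(x)-\gamma+\frac{\alpha_{m+1}}2\ge v_{ik}(x)+\gamma+2\alpha_m\ge\tilde v_{ik}(\tilde x).
\]
So at least $|R|$ of the first $n-1$ agents have all their favourites at $\tilde x$ in $R$. At least $n-|R|$ of them have a favourite at $\tilde x$ outside $R$, which is a contradiction.
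\end{proof}

\begin{proposition}\label{prop:upper}
Fix $n$. In the incentive and disincentive models, an $\eps$-envy-free point can be found by asking for $O(\log(1/\eps))$ values of the scores on $\Dl$, and for $O(\log\log(1/\eps))$ values on $\Ds$.
\end{proposition}

\begin{proof}
Let $x$ be a balanced point. Suppose that we know $\hat x\in T$ with $\|\hat x-x\|\le\rho$, where initially $\rho=1$. For every $i<n$ and every $j$, ask for $s_{ij}$ at $1$ and at the points that divide $[\hat x_j-\rho,\hat x_j+\rho]\cap[0,1]$ into $8B$ equal parts, endpoints included. Interpolate linearly, using also $s_{ij}(0)=0$. The resulting scores belong to $\Dl$.

The spacing near $x_j$ is at most $h=\rho/(4B)$. The error at $x_j$ is therefore at most $2h$, and at most $h^2/8$ on $\Ds$. By Lemma~\ref{lem:stable}, a balanced point of the interpolated scores is within $\rho/2$ of $x$, and within $\rho^2/2$ on $\Ds$. Repeat until $\rho\le\eps/4$. The values are $2$-Lipschitz, so $\hat x$ is then $\eps$-envy-free.
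\end{proof}

For the cake model we use the following theorem of Krieg, Novak and Ullrich~\cite{KNU}. For every $\delta>0$, any vector of $\R^m$ can be recovered with error at most $\delta$ from $\lceil\log_2(m+1)\rceil+1$ adaptively chosen continuous real functions of it.

\begin{proposition}\label{prop:mesh}
Consider a domain in which the values $v_{ij}$ are $L$-Lipschitz on $T$, their evaluations are continuous questions, and every profile has an envy-free point. For $\eps\le L/2$, an $\eps$-envy-free point can be found with $O(n^2\log(L/\eps))$ continuous questions.
\end{proposition}

\begin{proof}
Let $m=\lceil8L/\eps\rceil$. The regular mesh of resolution $m$ has at most $(m+1)^{n-1}$ vertices, and one of them is $(\eps/4)$-envy-free. By the theorem just quoted, $O(n\log m)$ questions to each agent give all her values at all vertices with error at most $\eps/8$. Some vertex is $(\eps/2)$-envy-free for the estimated values, and any such vertex is $\eps$-envy-free for the true ones.
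\end{proof}

\subsection{Optimal rates and the committee threshold}

\begin{theorem}\label{thm:rates}
Fix $n\ge3$. As $\eps\to0$, the least worst-case number of questions to single agents with which a continuous protocol finds an $\eps$-envy-free point is
\begin{enumerate}[label=(\roman*),leftmargin=2.2em]
\item $\Theta(\log(1/\eps))$ on $\Dl$, in the incentive, disincentive and cake models;
\item $\Theta(\log\log(1/\eps))$ on $\Ds$, in the incentive and disincentive models.
\end{enumerate}
The same holds for every fixed partition into committees of at most $n-2$ members.
\end{theorem}

\begin{proof}
The lower bounds are Proposition~\ref{prop:lower}. The upper bounds are Proposition~\ref{prop:upper} and, for the cake model, Proposition~\ref{prop:mesh} with $L=4n$.
\end{proof}

\begin{theorem}\label{thm:committee}
Let $n\ge3$ and fix a partition into committees. In the incentive and disincentive models, on $\Dl$ or on $\Ds$, an exact continuous protocol exists if and only if some committee has at least $n-1$ members. In that case $n-1$ questions suffice.
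\end{theorem}

\begin{proof}
Necessity follows from Proposition~\ref{prop:lower}, since a continuous protocol on $\Dl$ restricts to one on $\Ds$. Conversely, renumber the agents so that $1,\dots,n-1$ belong to one committee. By Lemma~\ref{lem:stable}, their balanced point is unique and depends continuously on their scores. Ask the committee for $n-1$ of its coordinates.
\end{proof}

\section{Comparison with parametric and Sperner-based elicitation}\label{sec:comp}

\subsection{The role of the hypotheses}
\begin{remark}\label{rem:sharp}
Theorem~\ref{thm:main} is limited in the following ways.
\begin{enumerate}[label=(\alph*),leftmargin=2em]
\item \emph{Regularity is needed.} Each domain has the cardinality of the continuum, so one unrestricted real question could encode an agent's preferences.

\item \emph{Determinism is needed.} An agent's preferences are determined by the values $a_1,a_2,\dots$ of her scores, or of $G_i$, at rational points. Let $N_k\subset\R$ be closed and nowhere dense, with complement of measure at most $2^{-k-1}$. Let $\xi_k$ be independent and uniform on $[0,1]$. With probability at least $1/2$, the sequence $(a_k+\xi_k)$ belongs to $Z=\prod_kN_k$. The set $Z$ is closed in $\R^{\mathbb N}$ and zero-dimensional, so it has a continuous injection into $\R$, which extends to $\R^{\mathbb N}$ by Tietze's theorem. Ask for the distance from the sequence to $Z$ and for the value of this extension. If the first answer is zero, the second reveals the preferences; otherwise repeat. In particular, no fixed probability distribution of hard profiles could replace the topological argument.

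\item \emph{Completeness of $V$ is needed.} If the logarithms of the priorities are polynomials of arbitrary degree, one discrete question bounds the degrees and interpolation does the rest.

\item \emph{Hard profiles must be degenerate.} If at some point every agent strictly prefers a different alternative, then testing the rational points of $T$ in turn eventually succeeds.\end{enumerate}
\end{remark}

\subsection{Summary of the comparison}
Table~\ref{tab} collects the results for the incentive and disincentive models. Its first row includes the reciprocal matrices of~\cite{CMPR}. In every row the upper bound is attained by asking only for values of the scores, so more elaborate continuous questions do not improve the order of growth in $\eps$. For general Lipschitz values they do offer an alternative to querying a Sperner mesh vertex by vertex. By Proposition~\ref{prop:mesh}, the whole mesh can be read with a number of questions per agent that is logarithmic in its size. Those questions are of theoretical interest only, as they require answers of very high precision.

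\begin{table}[ht]
\centering\small
\begin{tabular}{lll}
\toprule
Domain & Exact solution & Envy at most $\eps$\\
\midrule
$\D(V)$ with $\dim V=d<\infty$ & at most $n^2d$ questions & at most $n^2d$ questions\\
$\Ds$ & no finite protocol & $\Theta(\log\log(1/\eps))$\\
$\Dl$ & no finite protocol & $\Theta(\log(1/\eps))$\\
\bottomrule
\end{tabular}
\medskip
\caption{Deterministic continuous protocols that question one agent at a time, for fixed $n\ge3$, in the incentive and disincentive models.}
\label{tab}
\end{table}

\section{Conclusions and future lines}\label{sec:concl}

The reciprocal-matrix method obtains exact solutions by restricting preferences to finitely many parameters. We have shown that, for analytic priority spaces and deterministic protocols with continuous questions, this restriction is necessary as well as sufficient. For smooth preferences the obstruction lies in the separation of the agents' information and does not depend on a particular list of queries. In the incentive and disincentive models it disappears exactly when a fixed committee contains $n-1$ agents. In the cake model it shows that Stromquist's theorem cannot be avoided by designing new continuous questions for individual agents.

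Three problems remain open. The first is whether Theorem~\ref{thm:committee} survives when the committees may overlap and change from one question to the next, which would bear on moving-knife procedures for connected pieces. The second is the joint dependence of the optimal number of questions on $n$ and $\eps$. The third is whether our lower bound of order $\log\log(1/\eps)$ is attained for smooth cakes with an arbitrary number of agents.

\begin{thebibliography}{99}
\bibitem{Abelson} H. Abelson, Lower bounds on information transfer in distributed computations, \emph{J. ACM} 27 (1980), 384--392.
\bibitem{ADG} A. Alkan, G. Demange and D. Gale, Fair allocation of indivisible goods and criteria of justice, \emph{Econometrica} 59 (1991), 1023--1039.
\bibitem{Asada} M. Asada, F. Frick, V. Pisharody, M. Polevy, D. Stoner, L. Tsang and Z. Wellner, Fair division and generalizations of Sperner- and KKM-type results, \emph{SIAM J. Discrete Math.} 32 (2018), 591--610.
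\bibitem{Aziz} H. Aziz, A deterministic polynomial-query protocol for envy-free cake cutting, arXiv:2611.30002.
\bibitem{AM} H. Aziz and S. Mackenzie, A discrete and bounded envy-free cake cutting protocol for any number of agents, \emph{Proc. FOCS}, 2016.
\bibitem{BNquery} S. Br\^anzei and N. Nisan, The query complexity of cake cutting, arXiv:1705.02946.
\bibitem{BNcomm} S. Br\^anzei and N. Nisan, Communication complexity of cake cutting, \emph{Proc. ACM EC}, 2019.
\bibitem{CMPR} L. \'A. Calvo, S. Merch\'an, D. de Pereda and J. Rodrigo, Continuous envy-free allocation via reciprocal preference matrices: an alternative to Sperner-based discretization, arXiv:2610.38880.
\bibitem{Cheze} G. Ch\`eze, Cake cutting: explicit examples for impossibility results, arXiv:1907.04810.
\bibitem{DQS} X. Deng, Q. Qi and A. Saberi, Algorithmic solutions for envy-free cake cutting, \emph{Oper. Res.} 60 (2012), 1461--1476.
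\bibitem{Engelking} R. Engelking, \emph{Theory of Dimensions, Finite and Infinite}, Heldermann, 1995.
\bibitem{FHM} F. Frick, K. Houston-Edwards and F. Meunier, Achieving rental harmony with a secretive roommate, \emph{Amer. Math. Monthly} 126 (2019), 18--32.
\bibitem{Gromov} M. Gromov, Singularities, expanders and topology of maps. Part 2, \emph{Geom. Funct. Anal.} 20 (2010), 416--526.
\bibitem{KNU} D. Krieg, E. Novak and M. Ullrich, How many continuous measurements are needed to learn a vector?, arXiv:2412.06468.
\bibitem{MR} K. Mount and S. Reiter, The informational size of message spaces, \emph{J. Econom. Theory} 8 (1974), 161--192.
\bibitem{NS} N. Nisan and I. Segal, The communication requirements of efficient allocations and supporting prices, \emph{J. Econom. Theory} 129 (2006), 192--224.
\bibitem{SHS} E. Segal-Halevi and W. Suksompong, Cutting a cake fairly for groups revisited, arXiv:2301.09061.
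\bibitem{Stromquist} W. Stromquist, Envy-free cake divisions cannot be found by finite protocols, \emph{Electron. J. Combin.} 15 (2008), R11.
\bibitem{Su} F. E. Su, Rental harmony: Sperner's lemma in fair division, \emph{Amer. Math. Monthly} 106 (1999), 930--942.
\bibitem{Woodall} D. R. Woodall, Dividing a cake fairly, \emph{J. Math. Anal. Appl.} 78 (1980), 233--247.
\end{thebibliography}

\end{document}
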